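# On the optimal estimation of high-dimensional integrated covariance matrices when the order of multiple transactions is lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many transactions share a time stamp, their order is not recorded, and the usual remedy is to average them. This paper determines how well the integrated covariance (ICV) matrix can be estimated from such data by any method. Consider $p$ stocks, $n$ stamps, about $L$ randomly timed transactions per stock and stamp, and microstructure noise of standard deviation $\omega$. For $L\le\exp(n^{1/100})$, we show that the minimax squared spectral-norm risk has exact order $\min(1,p/n_*)$, where $n_*=\min(n,\sqrt{nL}/\omega)$. Hence averaging is rate-optimal. When $p/n$ has a positive limit, no estimator is consistent, even with noiseless prices and far more transactions than stocks. Variances behave differently. For one stock without noise, the local minimax risk is asymptotically $\kappa/(n\sqrt L)$ times the integrated quarticity, where $\kappa=28\sqrt2\,\zeta(3)/\pi^{5/2}$. An exactly unbiased estimator attains this bound.

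## 1 Introduction

Risk measurement and portfolio choice rest on the covariances of asset returns. Let $\mathbf X_t$ collect the latent log prices of $p$ stocks, and suppose that
$$d\mathbf X_t=\Theta_t\,d\mathbf W_t,\qquad t\in[0,1],$$
where $\mathbf W$ is a $p$-dimensional standard Brownian motion. The target is
$$\mathrm{ICV}=\int_0^1\Theta_t\Theta_t^{\mathrm T}\,dt .$$
The realized covariance matrix is inconsistent when $p$ is comparable to the number of returns. Zheng and Li (2011) and Xia and Zheng (2018) studied this effect in the following class.

**Definition 1.1.** Class $\mathcal C$ consists of the processes with $\Theta_t=\gamma_t\Lambda$, where $\gamma$ is a scalar càdlàg function and $\operatorname{tr}(\Lambda\Lambda^{\mathrm T})=p$.

A further difficulty is that trades often arrive faster than the clock that stamps them. Wang, Xia and Zhou (2019) report about 180 trades per second for Apple just after one market opening, with no record of their order. They average the prices within each stamp. For bounded numbers of trades, they show that a pre-averaged, self-normalized covariance matrix obeys the Marčenko–Pastur equation, and they build shrinkage estimators on it.

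Averaging reduces the $nL$ prices of a stock to $n$ numbers. To understand the effect of multiple transactions, one must know whether the resulting loss comes from the averaging or from the recording mechanism. In the first case, a better method could escape the Marčenko–Pastur regime.

Earlier work does not decide this. For one stock, Jing, Liu and Kong (2017) estimate volatility functionals from multiple transactions. Liu, Kong and Jing (2018) show that, under noise, pre-averaging is as efficient as its counterpart with known trading times. The realized range of Christensen and Podolskij (2007) needs no ordering, but it improves only the constant in the rate $n^{-1/2}$. The lower bounds of Gloter and Jacod (2001), Tao, Wang and Zhou (2013) and Bibinger et al. (2014) concern ordered data.

In this work, we show that the answer differs for the matrix and for a single variance. For the matrix, the loss is intrinsic: a stamp is worth only a bounded number of synchronous returns (Theorem 2.1). For a variance, averaging discards almost everything: a stamp with $L$ noiseless trades is worth asymptotically $0.735\sqrt L$ equally spaced returns, and this constant is optimal (Theorem 2.2).

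Both proofs view the prices in a stamp as a sample from a Brownian occupation measure. For the first, we rearrange excursions to show that this measure says little about when any price movement occurred. For the second, we use the fact that the roughness of its density identifies the volatility.

Several earlier ideas are related. Aldous (1998) and Warren and Yor (1998) studied Brownian paths given their local times. Pitman and Tang (2022) described order statistics of the Laplace walk by Cox processes with squared Bessel intensities. The spatial roughness of local time was studied by Perkins (1982) and Chen et al. (2010). Lost pairings between independent observations form the broken sample problem; see DeGroot and Goel (1980) and Bi, Schmitzer and Stier (2026).

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or operator, and the $L^2(dx)$ norm of a function. Positive constants $c,C$ may change from line to line.

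Section 2 states the results, and Section 3 concludes. The proofs are in Appendices A and B, and the main quoted results are in Appendix C.

## 2 Main results

Let $t_i=i/n$, let $I_i=[t_{i-1},t_i)$ be the $i$th stamp, and put $\theta_i=\int_{I_i}\gamma_t^2\,dt$. Fix $K\ge2$. We use the following assumptions.

- **(A.i)** $\mathbf X$ is in class $\mathcal C$, with $\mathbf X_0=0$ and deterministic $\gamma$ and $\Lambda$. The values $\gamma_t^2$ and the eigenvalues of $\Lambda\Lambda^{\mathrm T}$ lie in $[1/K,K]$.
- **(A.ii)** Stock $q$ has a nonrandom number $L_i^{(q)}$ of trades in $I_i$, with $2\le L\le L_i^{(q)}\le KL$.
- **(A.iii)** All trading times are independent of each other and of $\mathbf W$. Those in $I_i$ have density $\gamma_t^2/\theta_i$.
- **(A.iv)** Each recorded price is the latent price plus an independent $N(0,\omega^2)$ error, where $\omega\ge0$ is known.

The data are the *unordered* sets of prices, one for each stock and stamp. Assumption (A.iii) describes Poisson arrivals, given their numbers, whose intensity within a stamp is proportional to the spot variance. If $\gamma$ is constant on each stamp, the times are uniform.

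### 2.1 Minimax rate for the ICV matrix

Define
$$n_*=\min\{n,\ \sqrt{nL}/\omega\},\qquad h=\lceil n/n_*\rceil .$$
Split each set of prices at random into two halves, whose sizes differ by at most one. Let $\overline{\mathbf Y}_i'$ and $\overline{\mathbf Y}_i''$ be the two vectors of averages in stamp $i$. Put
$$\mathbf V_i'=\frac1h\sum_{j=1}^h\big(\overline{\mathbf Y}'_{i+h+j}-\overline{\mathbf Y}'_{i+j}\big),$$
and define $\mathbf V_i''$ in the same way. If $n_*\ge\max(p,4)$, let
$$\widehat\Sigma_h=\frac{3}{4h}\sum_{i=0}^{n-2h}\big(\mathbf V_i'\mathbf V_i''^{\mathrm T}+\mathbf V_i''\mathbf V_i'^{\mathrm T}\big).$$
Otherwise let $\widehat\Sigma_h$ be the identity matrix. This is a split-sample version of the pre-averaging estimator of Jacod et al. (2009).

**Theorem 2.1.** *Suppose that (A.i)–(A.iv) hold, $p\ge2$ and $\log L\le n^{1/100}$. There are constants $c,C$, depending only on $K$, such that*
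$$c\min\Big(1,\frac p{n_*}\Big)\le\inf_{\widehat\Sigma}\ \sup_{\gamma,\Lambda}\ E\|\widehat\Sigma-\mathrm{ICV}\|^2\le C\min\Big(1,\frac p{n_*}\Big).$$
*The estimator $\widehat\Sigma_h$ attains the upper bound for every $L\ge2$. The lower bound holds even if it is known that $\gamma\equiv1$ and all variances equal one.*

**Corollary 2.1.** *Under these conditions, ICV can be estimated with spectral-norm risk tending uniformly to zero if and only if $p=o(n)$ and $p\,\omega=o(\sqrt{nL})$.*

**Remark 2.1.** The term $p/n$ is caused by the recording mechanism. Take $\gamma\equiv1$, $\omega=0$ and $p=n=L\to\infty$. If trading times were recorded, each stamp could be cut into $\lfloor\sqrt L\rfloor$ pieces, all containing at least two trades of every stock with probability tending to one. Applied to these pieces, $\widehat\Sigma_1$ would be consistent. With the actual data, no estimator is.

### 2.2 Efficient estimation of integrated volatility

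Now let $p=1$ and $\omega=0$, with $L_i\ge2$ trades in stamp $i$. Here $\gamma^2$ may be any positive deterministic càdlàg function, and $\mathrm{ICV}=\sum_i\theta_i$. Let $R$ be the range of a standard Brownian motion on $[0,1]$, and put
$$\kappa=4E(1/R)=\frac{28\sqrt2\,\zeta(3)}{\pi^{5/2}}\approx2.721. \tag{2.1}$$

**Theorem 2.2.** *Suppose that (A.iii) holds.*

*(a) There are symmetric functions $\widehat T_L$ of $L$ prices, and constants $\kappa_L\to\kappa$, with the following property. For every $n$ and $\gamma$, the sum over stamps of $\widehat T_{L_i}$ is unbiased for ICV and has variance*
$$\sum_{i=1}^n\kappa_{L_i}\frac{\theta_i^2}{\sqrt{L_i}}.$$

*(b) Fix $\epsilon\in(0,1)$. As $\min_iL_i\to\infty$, uniformly in $n$ and $\gamma$,*
$$\inf_{\widehat V}\ \sup_{\tilde\gamma:\ \sup_t|\tilde\gamma_t^2/\gamma_t^2-1|\le\epsilon}E_{\tilde\gamma}\Big(\widehat V-\int_0^1\tilde\gamma_t^2\,dt\Big)^2\ge(\kappa-o(1))\sum_{i=1}^n\frac{\theta_i^2}{\sqrt{L_i}}.$$

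For $L_i\equiv L$ and $n,L\to\infty$, both expressions are asymptotic to $\kappa\int_0^1\gamma_t^4\,dt/(n\sqrt L)$.

The estimator measures the clustering of the prices $x_1,\dots,x_L$ in a stamp. For an even $g\in C_c^\infty(\mathbb R)$ with $g(0)=1$ and a bandwidth $h>0$, put $g_h=g(\cdot/h)$ and
$$Q(\phi,h)=-\frac1{4L(L-1)}\sum_{j\ne k}\phi(x_j)\,g_h''(x_j-x_k). \tag{2.2}$$
Up to truncation and normalization, $\widehat T_L$ is $L^{-1}\sum_j\phi(x_j)/Q(\phi,h)$. The bandwidth is close to $\sqrt{\theta_i/L}$, and $1/\phi$ estimates the density of the prices. The best $g$ approximates $(1+2|x|)e^{-2|x|}$. This is the efficient realized kernel of Barndorff-Nielsen et al. (2008), acting here on the price axis instead of the time axis.

**Remark 2.2.** Part (a) applies to each stock separately. Without noise, the diagonal entries of ICV can therefore be estimated at rate $n^{-1/2}L^{-1/4}$. By Theorem 2.1 with $p=2$, the minimax rate for a correlation remains $n^{-1/2}$.

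## 3 Conclusion

This article gives the minimax rate for the ICV matrix under multiple transactions, and the exact efficiency bound for one variance. Averaging loses only a constant factor in the first problem. In the second, it inflates the mean squared error by a factor of order $\sqrt L$.

The results assume no drift, deterministic volatility and random trading times, and Theorem 2.2 assumes noiseless prices. The exponent $1/100$ has not been optimized. Equally spaced trades, the Frobenius loss and the efficiency bound under noise are not treated here.

## Appendix A: Proof of Theorem 2.1

Let $B$ be a standard Brownian motion. For $J=[s,t]$, let $U_J$ consist of $B_t-B_s$ and the occupation measure of $(B_u-B_s)_{u\in J}$. If intervals $J_1,\dots,J_k$ partition $J$, then the $U_{J_i}$ are independent and determine $U_J$. Hence, if $\phi_i$ depends only on the increments in $J_i$,
$$E\Big(\prod_i\phi_i\,\Big|\,U_J\Big)=E\Big(\prod_iE(\phi_i\mid U_{J_i})\,\Big|\,U_J\Big). \tag{A.1}$$

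The lower bound rests on the following proposition. We write $H_\alpha$ for the orthonormal Hermite polynomials.

**Proposition A.1.** *Let $N\ge64$, $\Delta=(B_j-B_{j-1})_{j\le N}$ and $U=U_{[0,N]}$. Let $A$ be the covariance matrix of $E(\Delta\mid U)$. There are absolute constants $C_0\ge1$ and $C$ such that, with $\Gamma=C_0\log^8N$,*

*(a) $\sum_{|\alpha|=d}\|E(H_\alpha(\Delta)\mid U)\|_2^2\le\Gamma^d$ for all $d\ge1$, and in particular $\operatorname{tr}A\le\Gamma$;*

*(b) $\operatorname{tr}A^2\le C$.*

We need two lemmas. The first says that $U$ hardly distinguishes neighbouring times.

**Lemma A.1.** *Let $t\in[1/4,3/4]$, $0<\delta\le1/16$ and $\lambda\ge\log(1/\delta)$. Let $\phi$ have norm one in the $d$th Wiener chaos over $[0,\delta]$, and put $\phi_s=\phi(B_{s+\cdot}-B_s)$. Then $D\phi=E(\phi_t-\phi_{t+\delta}\mid U_{[0,1]})$ satisfies*
$$\|D\phi\|_1+\|D\phi\|_2^2\le C\delta\lambda^{d+2}.$$

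*Proof.* We first show that every bounded functional $\phi$ satisfies
$$\|D\phi\|_1\le\eta\|\phi\|_\infty,\qquad\eta=C\delta\log^2(1/\delta). \tag{A.2}$$

Put the spatial origin at the start of the piece $w$ on which $\phi$ is evaluated. Given $w$, the earlier path read backwards and the later path are independent Brownian motions $\beta,\beta'$, started at $0$ and $w(\delta)$. Let $O(s,s')$ consist of $w$, $\beta_s$, $\beta'_{s'}$ and the sum of the occupation measures of $\beta[0,s]$ and $\beta'[0,s']$.

Take $s=t$ and $s'=1-t-\delta$. The pairs $(\phi_t,U_{[0,1]})$ and $(\phi_{t+\delta},U_{[0,1]})$ are distributed as the same function of $O(s,s')$ and of $O(s+\delta,s'-\delta)$. It therefore suffices to compare the expectations of $G(O)$ at these two pairs of horizons, for $|G|\le1$.

Put $v_0=\sqrt\delta\log(1/\delta)<1$. At a cost of $C\delta$, we may fix $w$ with $|w(\delta)|\le v_0/2$. Call a level *shared* if both paths visit it before their horizons. For $v\ge v_0$,
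$$P(\text{neither }v\text{ nor }-v\text{ is shared by time }1/16)\le Cv^2. \tag{A.3}$$
Indeed, either one path stays in $(-v,v)$, which has probability at most $Ce^{-c/v^2}$, or one path avoids $v$ and the other avoids $-v$.

List the levels $\pm2^kv_0\in[-1,1]$, $k\ge0$, by decreasing modulus. Let $E_v$ be the event that $v$ is the first shared level in the list. By (A.3), the event that none is shared contributes at most $Cv_0^2$. The list has $O(\log(1/\delta))$ members, so (A.2) follows if each $E_v$ contributes at most $C\delta$ to the difference of expectations.

Take $v>0$; the other case is the same. Consider the excursions of $\beta$ and $\beta'$ below their running maxima. Call one *movable* if it starts at a level in $(v/2,v)$, has depth less than $v/2$, and lasts at most $v^2$. Let $\mathcal P$ be the pooled point process of movable excursions, and let $S$ be their total duration. Let $\beta^\circ,\beta'^\circ$ be the paths with these excursions deleted.

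By Itô's excursion theory, $\mathcal P$ is Poisson and independent of $(\beta^\circ,\beta'^\circ)$. Given all three, its points are assigned to the two paths by independent fair coins. Let $\tau\in[0,S]$ be the duration assigned to $\beta$.

For $v=1$, let $\nu$ be the intensity measure of the durations in $\mathcal P$. It differs from $c\,x^{-3/2}dx$ by a finite measure. The exponential formula gives
$$E\big|E(e^{i\xi\tau}\mid\mathcal P)\big|^2=\exp\Big(-\int\sin^2(\xi x/2)\,\nu(dx)\Big)\le Ce^{-c\sqrt{|\xi|}}.$$
Thus $\tau$ has a conditional density $f$ with $E\|f'\|^2<\infty$. Also $\int|f'|\le S^{1/2}\|f'\|$, and $S$ has all moments. By Brownian scaling, for every $v$,
$$E\Big[(v^2+S)\int|f'|\Big]\le C. \tag{A.4}$$

Put $r=s-\tau$ and $r'=s+s'-S-r$. The level $v$ is shared exactly when $\beta^\circ[0,r]$ and $\beta'^\circ[0,r']$ both visit it. In that case, $O(s,s')$ is determined by these two segments and $\mathcal P$. The segments also determine which earlier levels in the list are shared, because movable excursions stay in $(0,v)$. Hence
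$$\mathbf 1_{E_v}G(O(s,s'))=\Psi(\mathcal P,\beta^\circ,\beta'^\circ,r),$$
where $|\Psi|\le1$ and $\Psi$ depends on the horizons only through their sum. The contribution of $E_v$ is therefore at most
$$E\int|\Psi|\,|f(s-r)-f(s+\delta-r)|\,dr. \tag{A.5}$$

If $S\le1/16$, then $r,r'\ge1/16$ wherever the integrand is nonzero. If also $v\le1/2$, then $\Psi\ne0$ forces $\beta^\circ,\beta'^\circ$ to share neither $2v$ nor $-2v$ by time $1/16$. This event is independent of $\mathcal P$. Deletion only advances the hitting times of $\pm2v$, so the event has probability at most $Cv^2$ by (A.3). For $v>1/2$, we use $1\le4v^2$ instead. Since $\mathbf 1\{S>1/16\}\le16S$, (A.4) bounds (A.5) by $C\delta$. This proves (A.2).

By (A.2), $D$ maps $L^\infty$ to $L^1$ with norm at most $\eta$, and to $L^2$ with norm at most $\sqrt{2\eta}$. Its norms on $L^1$ and on $L^2$ are at most $2$. Riesz–Thorin interpolation gives
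$$\|D\phi\|_1\le C\eta^{1-1/\lambda}\|\phi\|_\lambda,\qquad\|D\phi\|_2\le C\eta^{1/2-1/\lambda}\|\phi\|_\lambda .$$
Finally, $\eta^{-1/\lambda}\le C$, and $\|\phi\|_\lambda\le\lambda^{d/2}$ by Lemma C.1. ∎

The second lemma treats the ends of the interval.

**Lemma A.2.** *Let $0<a\le1$ and $\lambda\ge\max\{1,\log(1/a)\}$. If $\Phi$ has mean zero and depends only on the increments in $[0,a]$, or only on those in $[1-a,1]$, then*
$$\|E(\Phi\mid U_{[0,1]})\|_2^2\le C\lambda^2\sqrt a\,\|\Phi\|_2^2+Ce^{-\lambda^2/4}\|\Phi\|_4^2 .$$

*Proof.* By time reversal, it suffices to treat $[0,a]$. We may assume $a\le1/2$. Let $\ell_t$ be the local time at zero, and put $u=\lambda\sqrt a$ and $\Omega=\{\ell_a<u,\ |B_a|\le u\}$. Then $P(\Omega^c)\le2e^{-\lambda^2/2}$.

Cut the path when $\ell$ reaches $u,2u,\dots$. This gives i.i.d. loops. The variable $\psi_1=\Phi\mathbf 1_\Omega-E(\Phi\mathbf 1_\Omega)$ is a function of the first loop. Let $\psi_j$ be the same function of the $j$th loop. Both $\|\Phi-\psi_1\|_2^2$ and $(E\Phi\mathbf 1_\Omega)^2$ are at most $Ce^{-\lambda^2/4}\|\Phi\|_4^2$.

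Let $M$ be the larger of $1$ and the number of loops completed by time $1$. Permuting the first $M$ loops preserves the law of the path, $M$ and $U_{[0,1]}$. Hence
$$\|E(\psi_1\mid U_{[0,1]})\|_2^2\le E\Big(\frac1M\sum_{j\le M}\psi_j\Big)^2=E\frac{\psi_1^2}M+E\Big[\Big(1-\frac1M\Big)\psi_1\psi_2\Big]\le2E\frac{\psi_1^2}M .$$
The last step uses $E\psi_1\psi_2=0$ and the symmetry of $M$ in the first two loops.

Given the path up to time $a$, the variable $\ell_1-\ell_a$ has the law of $(\sqrt{1-a}\,|\xi|-|B_a|)_+$, with $\xi$ standard normal. On $\Omega$, the conditional mean of $1/M$ is therefore at most $CE\min(1,u/|\xi|)\le Cu\lambda$. The lemma follows. ∎

*Proof of Proposition A.1.* (a) Put $\lambda=\log N$. Consider an interval $J$ of at most $N$ unit cells. Suppose that cell $j$ is the $a$th from its left end and the $b$th from its right end. We claim that, for $d\ge1$,
$$\|E(H_d(\Delta_j)\mid U_J)\|_2^2\le C\lambda^{7d}/\sqrt{ab}. \tag{A.6}$$

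By symmetry, let $a\le b$. Let $J'$ consist of the first $2a-1$ cells of $J$, and put $\Phi=E(H_d(\Delta_j)\mid U_{J'})$. Define
$$\phi^{(m)}=\frac1m\sum_{i=0}^{m-1}H_d(\Delta_{j+i}),\qquad\text{so that}\quad\|\phi^{(m)}\|_2^2=\frac1m .$$
For $m\le(2a-1)/16$, Lemma A.1, rescaled to $J'$, gives
$$\|E(\phi^{(m)}-\phi^{(2m)}\mid U_{J'})\|_2^2\le C\lambda^{d+2}/a .$$
Telescoping over $m=1,2,4,\dots$ yields $\|\Phi\|_2^2\le C\lambda^{d+4}/a$. Moreover, $\|\Phi\|_4^2\le3^d$ and $e^{-\lambda^2/4}\le1/N$. Since $|J'|/|J|\le2a/b$, (A.1) and Lemma A.2 give (A.6).

Now let $\alpha$ have support $j_1<\dots<j_k$. Put $g_0=j_1$, $g_i=j_{i+1}-j_i$ for $0<i<k$, and $g_k=N+1-j_k$. Cut $[0,N]$ as nearly as possible halfway between consecutive cells of the support. By (A.1), independence and (A.6),
$$\|E(H_\alpha(\Delta)\mid U)\|_2^2\le(C\lambda^7)^{|\alpha|}(g_0g_k)^{-1/2}\prod_{i=1}^{k-1}g_i^{-1}.$$
For fixed inner gaps, the sum of $(g_0g_k)^{-1/2}$ is at most $\pi$. Summing over each inner gap contributes at most $1+\lambda$. There are $2^{d-1}$ compositions of $d$, so (a) follows.

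(b) Rescale to $[0,1]$ and put $Ph=E(\int h\,dB\mid U_{[0,1]})$ for $h\in L^2[0,1]$. The matrix $A$ is a compression of $P^*P$. It thus suffices to show that $P$ has finite Schatten norm $\|P\|_{S_4}$.

Let $P_k$ be the restriction of $P$ to the span of the Haar functions with support length $2^{-k}$, $k\ge1$. Suppose that such a function $e$ is the $j$th from the nearer end of $[0,1]$. Apply (A.1) and Lemma A.1 to the interval of length $2j2^{-k}$ at that end. This gives
$$\|Pe\|_1+\|Pe\|_2^2\le Ck^3/j, \tag{A.7}$$
the cases $j<4$ being trivial. Hence $\|P_k\|_{S_2}^2\le Ck^4$.

Write a unit vector in this span as $h_0+h_1+h_2$, where $h_0$ and $h_1$ contain the terms with $j\le2^{k/2}$ at the two ends. Lemma A.2 gives $\|Ph_0\|_2^2+\|Ph_1\|_2^2\le Ck^22^{-k/4}$. By (A.7) and the Cauchy–Schwarz inequality, $\|Ph_2\|_1\le Ck^32^{-k/4}$. Since $\|Ph_2\|_3\le C$,
$$\|Ph_2\|_2^2\le\|Ph_2\|_1^{1/2}\|Ph_2\|_3^{3/2}\le Ck^22^{-k/8}.$$
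Therefore $\|P_k\|_{S_4}^4\le\|P_k\|^2\|P_k\|_{S_2}^2\le Ck^62^{-k/8}$, and $\|P\|_{S_4}\le2+\sum_k\|P_k\|_{S_4}<\infty$. ∎

*Proof of the lower bound.* Take $\gamma\equiv1$ and a correlation matrix $\Sigma$ with off-diagonal entries $\rho_q\rho_r$. The first $k$ stocks have a known loading $\rho_0$. The others have loadings $\pm\rho$, with $p\rho^2$ at most a small constant. We use two designs:

- Design I: $k=1$ and $\rho_0=1$.
- Design II: $k=\lceil p/2\rceil$ and $\rho_0^2=1/(8k)$.

In both, the eigenvalues of $\Sigma$ lie in $[1/2,2]$. Applying $\Sigma$ to the normalized indicator of the first $k$ coordinates gives the entries $\sqrt k\rho_0\rho_q$, $q>k$. By Assouad's lemma, the risk is at least $cp\rho^2$, provided that changing one sign moves the law of the data by at most $1/2$ in total variation.

*Step 1: the noise term.* Use Design I. Reveal the path of stock 1 and the time of every trade. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance matrix of Brownian motion at the trading times of stock $q$. The Kullback–Leibler divergence between the two signs of $\rho_q$ is
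$$2\rho^2E\sum_j\frac{\mu_j}{(1-\rho^2)\mu_j+\omega^2}\le4\rho^2E\sum_j\min(1,\mu_j/\omega^2).$$
Approximating Brownian motion by its values on a grid of mesh $1/m$ shows that $\sum_{j>m}\mu_j\le KnL/m$. The last sum in the display is thus at most $\min\{KnL,\ m+KnL/(m\omega^2)\}$ for every integer $m\ge1$.

Put $n^\circ=\min(nL,\sqrt{nL}/\omega)$. The divergence is then at most $C\rho^2(1+n^\circ)$. Taking $\rho^2=c/\max(p,n^\circ)$ gives the lower bound $c\min(1,p/n^\circ)$.

It remains to prove the lower bound $c\min(1,p/n)$. If $n$ is bounded, so is $L$, and Step 1 suffices. We therefore take $n$ large. We may also take $p\le n$, by making any further stocks independent. Put $\rho^2=c_1/n$.

*Step 2: reduction to occupation measures.* Divide each stamp into $N=\lceil100n(pKL)^2\rceil$ cells. Let $\lambda=\log N$ and $\Gamma=C_0\lambda^8$. The condition on $L$ gives $\Gamma^{10}\le n$.

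Keep the increments over cells, but make the Brownian bridges inside the cells independent across stocks. Given the trading times, this does not change the law of the data unless two trades fall in one cell. The total variation cost is at most $1/100$.

In the modified model, the data are a randomized function of the variables $U$ attached to the stocks and stamps. The stamps are i.i.d. Within one stamp, after rescaling, stock $r$ has increments
$$\Delta^r=\rho_rF+\sqrt{1-\rho_r^2}\,W^r,$$
where $F,W^1,\dots,W^p$ are independent standard normal vectors in $\mathbb R^N$. Write $U^r$ for its variable $U$.

Let $\mathbb P_0$ be the product of the laws of $F$ and $U$. By Lemma C.1, for $|\rho_r|<1$ the pair $(F,U^r)$ has $\mathbb P_0$-density
$$f_r=\sum_\alpha\rho_r^{|\alpha|}H_\alpha(F)\,E(H_\alpha(\Delta)\mid U). \tag{A.8}$$
By Proposition A.1(a), the terms of degree $d$ have total squared norm at most $(\rho_r^2\Gamma)^d$.

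*Step 3: what the other stocks reveal about $F$.* Fix $q>k$. Let $\mathcal V=(U^r)_{r\ne q}$, and let $A'$ be the covariance matrix of $E(F\mid\mathcal V)$. We choose the design so that
$$A'\preceq CA+C\Gamma^{-1}I. \tag{A.9}$$
Let $v$ be a unit vector and put $\xi=v^{\mathrm T}F$.

If $p\ge\Gamma^3$, use Design II. Then $\rho_r^2\le\Gamma^{-3}$ for all $r$, and $\sum_r\rho_r^2\le1$. Put $\xi_r=\rho_r(1-\rho_r^2)^{-1/2}v^{\mathrm T}W^r$. The Gaussian variable $\xi-\sum_{r\ne q}\xi_r$ is uncorrelated with every $\Delta^r$, $r\ne q$, so it is independent of $\mathcal V$. The variables
$$s_r=E(\xi_r\mid F,U^r)=\partial_vf_r/f_r$$
are centered and independent given $F$. Hence $v^{\mathrm T}A'v\le\sum_{r\ne q}Es_r^2$.

We have $\|s_r\|_4\le C|\rho_r|$ and $P(f_r<1/2)\le\mathbb P_0(f_r<1/2)\le C\rho_r^2\Gamma$. Splitting according to this event and using Lemma C.1,
$$Es_r^2\le2\rho_r^2\,v^{\mathrm T}Av+2\sum_{d\ge2}d(\rho_r^2\Gamma)^d+C\rho_r^2(\rho_r^2\Gamma)^{1/2}\le\rho_r^2\big(2v^{\mathrm T}Av+C/\Gamma\big).$$
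This gives (A.9).

If $p<\Gamma^3$, use Design I, so that $F=\Delta^1$. Replace each $U^r$, $r\ne1,q$, by an independent copy, and write $E'$ for the new expectation. By (A.8), the law of $(F,\mathcal V)$ moves by at most $p\rho\sqrt\Gamma\le\Gamma^{-3/2}$ in total variation. Let $\bar\xi$ be $\xi$ truncated at $\pm\lambda$, and let $g=E(\bar\xi\mid\mathcal V)$. Then
$$Eg^2=E(2\bar\xi g-g^2)\le E'(2\bar\xi g-g^2)+6\lambda^2\Gamma^{-3/2}\le\|E(\bar\xi\mid U^1)\|_2^2+C/\Gamma .$$
Since $\|\xi-\bar\xi\|_2^2\le C/\Gamma$, (A.9) holds again.

*Step 4: conclusion.* By (A.9) and Proposition A.1, $\operatorname{tr}(AA')\le C$. Averaging (A.8) over $F$ given $\mathcal V$ gives the density of $(\mathcal V,U^q)$ relative to the product of its marginals. The corresponding $\chi^2$ divergence satisfies
$$\sqrt{\chi^2}\le\rho\sqrt{\operatorname{tr}(AA')}+\Big(\sum_{d\ge2}(\rho^2\Gamma)^d\Big)^{1/2}\le C\rho .$$
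The product of the marginals does not depend on the sign of $\rho_q$. Over $n$ stamps, the divergence from it is at most $e^{Cc_1}-1$. For small $c_1$, the two signs thus give laws within total variation distance $1/2$, including the cost of Step 2. The risk is at least $cp/n$. ∎

*Proof of the upper bound.* We may assume $n_*\ge\max(p,4)$, so that $h\le2n/n_*\le n/2$. Given $\mathbf X$, the vectors $\mathbf V_i'$ and $\mathbf V_i''$ are independent, with common mean $\int a_i(t)\,d\mathbf X_t$. Here $a_i$ rises by $1/h$ across each of $h$ stamps and then falls in the same way. Within each stamp it is linear in $\int_0^t\gamma_s^2\,ds$. Therefore
$$E\mathbf V_i'\mathbf V_i''^{\mathrm T}=\sum_{l=1}^{2h}w_l\,\theta_{i+l}\,\Lambda\Lambda^{\mathrm T},\qquad w_l=\int_{l-1}^l\Big(1-\frac{|x-h|}h\Big)^2dx .$$
Since $\sum_lw_l=2h/3$, only the first and last $2h$ stamps contribute to the bias. Its norm is at most $Ch/n$.

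Let $v$ be a unit vector. Given the trading times and the split, $v^{\mathrm T}\mathbf V_i'$ and $v^{\mathrm T}\mathbf V_i''$ are centered Gaussian. Their variances are at most $C\{h/n+\omega^2/(hL)\}\le Ch/n$. Their product thus has subexponential norm at most $Ch/n$.

Summands whose indices agree modulo $2h$ are independent. Bernstein's inequality and a $1/4$-net of the sphere show that the centered sum over each residue class has spectral norm at most $C(h/n)(\sqrt{pn/h}+p)$ in $L^2$. Adding the $2h$ classes gives $E\|\widehat\Sigma_h-\mathrm{ICV}\|^2\le Cp/n_*$. ∎

## Appendix B: Proof of Theorem 2.2

After a time change and a translation, the prices in one stamp have the following law. Run $B$ for time $T=\theta_i$, and let $\ell$ be its occupation density. Given the path, $x_1,\dots,x_L$ are i.i.d. with density $f=\ell/T$.

Call a statistic *equivariant* if it is symmetric, translation invariant and homogeneous of degree two. Its ratio to $T$ then has a law that does not depend on $T$. The theorem follows from two propositions, in which $\kappa=4E(1/R)$.

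**Proposition B.1.** *There are equivariant $\widehat T_L$ with $\limsup_L\sqrt L\,E(\widehat T_L/T-1)^2\le\kappa$.*

**Proposition B.2.** *Let $T$ be independent of $B$, with a continuous density $\varpi$ of compact support in $(0,\infty)$. Then*
$$\liminf_L\sqrt L\,E\operatorname{Var}(T\mid B_T,x_1,\dots,x_L)\ge\kappa\,ET^2 .$$

For part (a) of the theorem, divide $\widehat T_L$ by the constant $E\widehat T_L/T=1+O(L^{-1/4})$. For small $L$, use the normalized squared sample range. The resulting statistics are unbiased and independent across stamps. The two propositions together give $\kappa_L\to\kappa$.

For part (b), put $\tilde\gamma^2=T_i\gamma^2$ on $I_i$. Here the $T_i$ are i.i.d., with mean one and a continuous density supported in $[1-\epsilon,1+\epsilon]$. Reveal all $X_{t_i}$. The stamps then form independent experiments, so the posterior variances add, and Proposition B.2 applies to each.

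To evaluate $\kappa$, use the density of $R$ found by Feller (1951), namely $8\sum_{k\ge1}(-1)^{k-1}k^2e^{-k^2r^2/2}/\sqrt{2\pi}$. For $s>2$, it gives
$$ER^s=\frac4{\sqrt\pi}\,2^{s/2}\,\Gamma\Big(\frac{s+1}2\Big)(1-2^{2-s})\,\zeta(s-1),$$
where $\Gamma$ now denotes the gamma function. Since $R$ has all positive and negative moments, the identity continues analytically. Letting $s\to-1$ and using $\zeta'(-2)=-\zeta(3)/(4\pi^2)$ gives (2.1).

Both propositions use a Gaussian representation of $\ell$. Let $T$ be random as in Proposition B.2. Let $J=[m,M]$ be the set of values of the path, and let $y=B_T$. By reflection, we take $y>0$.

Let $\mathbb W$ be the law of the following process $Z:J\to\mathbb R^4$. Its first two coordinates form a planar Brownian bridge on $[m,M]$. Its last two vanish on $[0,y]$ and form planar Brownian bridges on $[m,0]$ and $[y,M]$. The three bridges are independent and go from zero to zero.

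**Lemma B.1.** *Given $(m,y,M)$, the pair $(\ell,T)$ is distributed as $(|Z|^2,\|Z\|^2)$ under the probability measure proportional to*
$$\varpi(\|Z\|^2)\,|Z(0)|^2\,|Z(y)|^2\,\mathbb W(dZ).$$

*Proof.* By the occupation formula, integrating over $T$ with Lebesgue measure is the same as stopping when the local time at $y$ reaches $b$ and integrating over $dy\,db$. Apply Lemma C.2 to the stopped path.

On $[0,y]$, represent $\ell$ as the squared modulus of a planar Brownian motion $Z$. The measure $db$ lifts to a multiple of planar Lebesgue measure. Conditioning on extinction at $m$ and $M$ makes the outer parts squared moduli of four-dimensional bridges. It also introduces a factor proportional to
$$|Z(0)|^2e^{-|Z(0)|^2/(2|m|)}\;|Z(y)|^2e^{-|Z(y)|^2/(2(M-y))}.$$
The exponentials turn the first two coordinates into a bridge on $[m,M]$. Finally, weight by $\varpi(T)$. ∎

*Proof of Proposition B.1.* *Step 1: a pilot estimator.* Take $T=1$ and $q\ge2$. Recall that $\sup_x\ell(x)$ has all moments. Let $u$ be smooth, with $u'$ of compact support, and put $u_h=u(\cdot/h)$. Itô's formula and the Burkholder–Davis–Gundy inequality give
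$$\Big\|\int_0^tu_h''(B_s)\,ds\Big\|_q\le C_q(1+h^{-1/2}),\qquad t\le1. \tag{B.1}$$
Itô's formula also gives, for $Q$ in (2.2),
$$E(Q(1,h)\mid B)=1-\int_0^1g_h(B_1-B_s)\,ds+\int_0^1\!\int_0^tg_h'(B_t-B_s)\,ds\,dB_t .$$
Reverse time in the inner integral and apply (B.1) to a primitive of $g$. The conditional mean is then within $C_q(h+h^{1/2})$ of $1$ in $L^q$.

Now take the Hoeffding decomposition given $B$. By (B.1) with $u=g$, applied forwards and backwards from a trading time, the linear part has $L^q$ norm at most $C_qL^{-1/2}(1+h^{-1/2})$. By Lemma C.3, the degenerate part has norm at most $C_q(L^{-1}h^{-3/2}+L^{2/q-2}h^{1/q-2})$. Hence
$$\|Q(1,a/\sqrt L)-1\|_q\le C_q(a+a^{-2})L^{-1/4},\qquad a>0. \tag{B.2}$$

Let $r$ be the sample range, and put
$$\bar Q=\int_1^2Q(1,ar/\sqrt L)\,da,\qquad\widetilde T=\min(1/\bar Q_+,\ Lr^2).$$
We have $r\le R$. For $L>k$, we also have $P(r\le a)\le E(2a\sup\ell)^k\le C_ka^k$. Moreover,
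$$|\bar Q-1|\le\int_0^\infty\frac2a\,\mathbf 1\{a/2\le r\le a\}\,|Q(1,a/\sqrt L)-1|\,da .$$
By (B.2) and Hölder's inequality, $\|\bar Q-1\|_q=O(L^{-1/4})$ for every $q$. The event that $|\bar Q-1|>1/2$ or $Lr^2<2$ thus has probability $O(L^{-k})$ for every $k$. It follows that the equivariant statistic $\widetilde T$ satisfies
$$\|\widetilde T/T-1\|_4=O(L^{-1/4}). \tag{B.3}$$

*Step 2: the error of $Q(\phi,h)$.* Let $T$ be random as in Lemma B.1. Convergence in probability and stable convergence survive an absolutely continuous change of measure. We may therefore fix $(m,y,M)$ and let $Z$ have law $\mathbb W$.

Then $d\ell=d\mathcal M+b\,dx$, where $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle=4\ell\,dx$, and $b(x)$ has bounded moments of all orders. For a bounded function $k$ of compact support, put
$$w^k(x)=h^{-1/2}\int k\big((x-z)/h\big)\,d\mathcal M_z .$$
As $h\to0$, in probability,
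$$\int\psi\,w^k\to0,\qquad\int\psi\,(w^k)^2\to4\|k\|^2\int\psi\,\ell. \tag{B.4}$$
Here $\psi$ may be random. It must be square integrable in the first limit and continuous in the second.

To see this, note that $w^k(x)$, and $w^k(x)^2$ minus its bracket, are centered with bounded variance. They are uncorrelated at points more than $Ch$ apart. This proves (B.4) for deterministic step functions, and the general case follows by approximation.

Fix a bounded Lipschitz $\phi$ and $\sigma>0$, and let $h=\sigma/\sqrt L$. Put $g_+=g\mathbf 1_{(0,\infty)}$. Integration by parts and Itô's product rule give
$$\begin{aligned}T^2E(Q(\phi,h)\mid\ell)&=\frac14\iint g_h(x-z)\,d(\phi\ell)(x)\,d\ell(z)\\&=\int\phi\ell+\frac{\sqrt h}2\int\phi\,w^{g_+}\,d\mathcal M+o_P(\sqrt h).\end{aligned}$$
The drift terms are negligible by the first limit in (B.4). By (B.4) and Lemma C.4, $\frac12\int\phi\,w^{g_+}d\mathcal M$ converges stably to a centered mixed normal variable with variance $2\|g\|^2\int\phi^2\ell^2$.

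Next, $g_h''*\ell=h^{-1/2}w^{g'}+O_P(1)$ in $L^2(dx)$. The variance formula for U-statistics and (B.4) give
$$\operatorname{Var}(Q(\phi,h)\mid\ell)=\Big(\frac{\|g'\|^2}{LhT}+\frac{\|g''\|^2}{8L^2h^3}\Big)\int\phi^2f^2+o_P(L^{-1/2}).$$

Let $\hat\mu$ be the empirical measure of the prices. Since $\hat\mu(\phi)-\int\phi f=O_P(L^{-1/2})$, we have shown the following. Up to $o_P(1)$, the error $L^{1/4}\{Q(\phi,h)-\hat\mu(\phi)/T\}$ is the sum of an $\ell$-measurable term with a stable mixed normal limit and a conditionally centered term. Their limiting conditional variances add up to
$$T^{-3/2}\,v(\sigma/\sqrt T)\int\phi^2f^2,\qquad v(a)=2a\|g\|^2+\frac{\|g'\|^2}a+\frac{\|g''\|^2}{8a^3}. \tag{B.5}$$
By linearity, this holds jointly for finitely many $\phi$. It therefore also holds for their linear combinations with $\ell$-measurable coefficients.

For $g(x)=(1+2|x|)e^{-2|x|}$, we have $v(1)=5/2+1+1/2=4$. Smooth approximations of compact support bring $v(1)$ arbitrarily close to $4$.

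*Step 3: choice of weights.* Fix $\epsilon>0$, and let $u_1,u_2$ be independent and uniform on $[0,1]$. Round $\widetilde T^{1/2}$ down to a point $\sigma$ of the grid $\exp\{\epsilon(\mathbb Z+u_1)\}$. Let $(\psi_j)$ be the piecewise linear partition of unity on the grid $\epsilon^4\sigma(\mathbb Z+u_2)$. Put
$$\hat\phi=\sum_j\frac{\psi_j}{\hat\mu(\psi_j)+\epsilon^5},\qquad T_\epsilon=\frac{\hat\mu(\hat\phi)}{Q(\hat\phi,\sigma/\sqrt L)},$$
with $T_\epsilon=\widetilde T$ if the denominator is not positive.

Given $u_1,u_2$, the value $\sigma$ lies in a countable set and equals the rounding of $\sqrt T$ with probability tending to one. Only finitely many $\psi_j$ meet $J$, and their coefficients converge to those of an $\ell$-measurable function $\phi$. Put $e=L^{1/4}(T_\epsilon/T-1)$. Step 2 and conditional Jensen's inequality give, for every $H>0$,
$$\limsup_LE\min(e^2,4H^2)\le E\min(V_\epsilon,4H^2),\qquad V_\epsilon=v(\sigma/\sqrt T)\,\sqrt T\,\frac{\int\phi^2f^2}{(\int\phi f)^2},$$
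where $\sigma$ now denotes the rounding of $\sqrt T$.

The density $f$ is Hölder continuous of order $1/3$ and positive almost everywhere on $J$. Hence $\epsilon^4\sigma\phi f\to\mathbf 1_J$ boundedly and almost everywhere as $\epsilon\to0$. Thus $V_\epsilon\to v(1)\sqrt T/|J|$, which has the law of $v(1)/R$.

Let $T^*$ be the point of $\widetilde T\,[1-HL^{-1/4},1+HL^{-1/4}]$ nearest to $T_\epsilon$. Define $e^*$ and $\tilde e$ from $T^*$ and $\widetilde T$ as $e$ was defined from $T_\epsilon$. For large $L$, we have $|e^*|\le\min(|e|,2H)$ if $|\tilde e|\le H/2$, and $|e^*|\le4|\tilde e|$ otherwise. By (B.3),
$$\limsup_LE(e^*)^2\le E\min(V_\epsilon,4H^2)+C/H^2 .$$
Averaging $T^*$ over $u_1,u_2$ gives an equivariant statistic with no larger risk. Let $\epsilon\to0$, then $H\to\infty$, and then $v(1)\to4$. A diagonal sequence proves the proposition. ∎

For the lower bound, we need the information in a short interval of prices.

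**Lemma B.2.** *Let $\beta$ be a standard Brownian bridge on $[0,1]$ in $\mathbb R^d$, $d\in\{2,4\}$. Put $W^0(x)=a+xa'$ and $W=W^0+\nu\beta$. Given $\beta$, let $\Pi$ be a Poisson process with intensity $|W|^2$. The Fisher information $I$ in $\Pi$ about $\log\nu^2$ satisfies $I\le\nu^2$. If $|a|\to\infty$ while $a'$ and $\nu$ stay bounded, then $I\le\nu/4+o(1)$.*

*Proof.* Let $\widetilde\Pi=\Pi-|W|^2dx$. The score is $E(\Xi\mid\Pi)$, where
$$\Xi=\nu\int\frac{W\cdot\beta}{|W|^2}\,d\widetilde\Pi .$$
Thus $I\le E\Xi^2\le\nu^2E\|\beta\|^2\le\nu^2$.

For the second claim, we may assume that $\nu$ converges. Put $e=a/|a|$ and $\phi_j=\sqrt2\sin(\pi jx)$. Expand $e\cdot\beta=\sum_j\xi_j\phi_j/(\pi j)$, with i.i.d. standard normal $\xi_j$. Define
$$c_j=\frac{2\nu}{\pi j},\qquad\eta_j=\int\frac{W\cdot e}{|W|^2}\,\phi_j\,d\widetilde\Pi,\qquad Y_j=\frac1{|a|}\int\phi_j\,\big(d\Pi-|W^0|^2dx\big).$$
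Since $W/|W|-e\to0$, the Poisson isometry gives
$$E\Big(\Xi-\frac12\sum_{j\le k}c_j\xi_j\eta_j\Big)^2\le C/k+o(1). \tag{B.6}$$

The observable variables $Y_j$ are bounded in $L^6$ and converge in law to independent $N(0,1+c_j^2)$ variables. Moreover, $r_j=Y_j-\eta_j-c_j\xi_j\to0$ in $L^3$. Indeed, up to a term of order $1/|a|$, $r_j$ is the $\widetilde\Pi$-integral of
$$F=\phi_j\big(|a|^{-1}-W\cdot e/|W|^2\big).$$
Rosenthal's inequality bounds the third absolute moment of this integral by $CE(\int F^2|W|^2)^{3/2}+CE\int|F|^3|W|^2$. The first term tends to zero by dominated convergence. The second is $O(1/|a|)$, because $E|W(x)|^{-1}\le C/|W^0(x)|$ for $d\ge2$.

The derivative in $\xi_j$ of the log likelihood given $\beta$ is $c_j\eta_j$. Integrating by parts under the posterior law gives
$$E(\xi_j\mid\Pi)=E(c_j\eta_j\mid\Pi),\qquad E(\xi_j^2\mid\Pi)-1=E(c_j\xi_j\eta_j\mid\Pi).$$
Substitute $\eta_j=Y_j-c_j\xi_j-r_j$ and solve these two linear equations. The result is
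$$E(c_j\xi_j\eta_j\mid\Pi)=\frac{c_j^2}{1+c_j^2}\Big(\frac{Y_j^2}{1+c_j^2}-1\Big)+o_{L^2}(1).$$
Letting $k\to\infty$ in (B.6), we obtain
$$\limsup I\le\frac12\sum_{j\ge1}\Big(1+\frac{\pi^2j^2}{4\nu^2}\Big)^{-2}\le\frac\nu\pi\int_0^\infty\frac{dx}{(1+x^2)^2}=\frac\nu4 .\qquad∎$$

*Proof of Proposition B.2.* Reveal $(m,y,M)$, and let $\mathbb Q$ be the probability measure proportional to $|Z(0)|^2|Z(y)|^2\,\mathbb W$. Expectations below are under $\mathbb Q$, with $T=\|Z\|^2$. By Lemma B.1 and Fatou's lemma, it suffices to show that uniformly bounded estimators satisfy
$$\liminf_L\sqrt L\,E[\varpi(T)(\widehat T-T)^2]\ge\frac4{|J|}E[\varpi(T)T^{5/2}]. \tag{B.7}$$

Fix a large $H$. Divide each of $[m,0]$, $[0,y]$ and $[y,M]$ into equal blocks of length $\delta\sim H/\sqrt L$. Write $Z=Z^0+b$, where $Z^0$ interpolates $Z$ linearly between the ends of the blocks. Then $b$ consists of independent bridges and is independent of $Z^0$. Put $t=\|Z^0\|^2$, and reveal the direction $z=Z^0/\sqrt t$. The difference $T-t=2\langle Z^0,b\rangle+\|b\|^2$ is $O(L^{-1/2})$ in every $L^q$.

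Let $L'=L+L^{3/4}$. Given $Z$, let $\Pi$ be a Poisson process with intensity
$$L'|Z|^2/t=L'\,|z+b/\sqrt t|^2 .$$
Let $\chi$ be smooth with compact support, and suppose that $\chi^2<\varpi$ on that support. Outside an event of probability $O(1/L)$, the following hold whenever $\chi(t)\ne0$:

- $|T-t|\le L^{-1/3}$;
- $\chi(t)^2\le\varpi(T)$;
- $\Pi$ has at least $L$ points.

Choosing $L$ of these points at random reproduces the original sample. So $\widehat T$ yields a bounded randomized estimator $\widehat t$, based on $(z,\Pi)$, with
$$\|\varpi(T)^{1/2}(\widehat T-T)\|_2\ge\|\chi(t)(\widehat t-t)\|_2-o(L^{-1/4}). \tag{B.8}$$

Let $S$ be the derivative in $\log t$ of the log joint density of $(\log t,z,\Pi)$. As in the van Trees inequality, integration by parts in $\log t$ gives
$$E[\chi^2t^{5/2}]=E\big[(\widehat t-t)\,\chi\,\{\chi t^{3/2}S+O(1)\}\big], \tag{B.9}$$
where $\chi=\chi(t)$ and the $O(1)$ term is bounded.

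Write $S=S_0+S_1$, where $S_0$ comes from the law of $Z^0$ and $S_1$ from the law of $\Pi$ given $Z^0$. The vector $Z^0$ has dimension $D\le C\sqrt L/H$. Its density is a centered Gaussian density times a homogeneous quartic. Hence $S_0$ is distributed as half the difference between $D+4$ and a chi-square variable with $D+4$ degrees of freedom. In particular, $ES_0^2=(D+4)/2$.

Given $Z^0$, the score $S_1$ is a sum of independent centered block scores. After rescaling, each block is the experiment of Lemma B.2, with $W^0=\sqrt{L'\delta}\,z$ and $\nu^2=L'\delta^2/t$. For a block chosen uniformly at random, $|a|\to\infty$ in probability and $a'$ is tight. Also, $\nu$ is bounded on the support of $\chi$, and the values $\nu/4$ sum to $|J|\sqrt{L'/t}/4$. Lemma B.2 and bounded convergence give
$$\limsup_LL^{-1/2}E[\chi^2t^3S^2]\le\frac{|J|}4E[\chi(T)^2T^{5/2}]+\frac CH .$$

Apply the Cauchy–Schwarz inequality to (B.9), use (B.8), and let $H\to\infty$. This proves (B.7) with $\chi^2$ in place of $\varpi$ on the right. Letting $\chi^2$ increase to $\varpi$ completes the proof. ∎

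## Appendix C: Useful lemmas

**Lemma C.1** (Janson, 1997). *If $\phi$ lies in the $d$th Wiener chaos and $q\ge2$, then $\|\phi\|_q\le(q-1)^{d/2}\|\phi\|_2$. For every unit direction $v$, $\|\partial_v\phi\|_2^2\le d\|\phi\|_2^2$. A jointly Gaussian pair of standard normal vectors with cross-covariance $\rho I$, $|\rho|<1$, has density $\sum_\alpha\rho^{|\alpha|}H_\alpha(x)H_\alpha(y)$ relative to the product of its marginals.*

**Lemma C.2** (Ray–Knight theorems; Revuz and Yor, 1999, Chapter XI; Pitman and Yor, 1982). *Stop $B$ when its local time at $y\ge0$ reaches $b$. Then $\ell(y+\cdot)$ and $\ell(y-\cdot)$ are independent squared Bessel processes started at $b$. The first has dimension $0$. The second has dimension $2$ up to time $y$ and dimension $0$ afterwards.*

*A squared Bessel process of dimension $0$ started at $b$ has extinction time $s$ with density $b(2s^2)^{-1}e^{-b/(2s)}$. Given $s$, it is a squared Bessel bridge of dimension $4$ from $b$ to $0$.*

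**Lemma C.3** (Giné, Latała and Zinn, 2000). *Let $x_1,\dots,x_L$ be i.i.d., and let $k^\circ$ be the degenerate part of a symmetric kernel $k$. For $q\ge2$,*
$$\Big\|\sum_{i\ne j}k^\circ(x_i,x_j)\Big\|_q\le C_q\Big(L\sup_x\|k(x,x_1)\|_2+L^{2/q}\|k(x_1,x_2)\|_q\Big).$$

**Lemma C.4** (Jacod and Shiryaev, 2003, Section IX.7). *Let $\mathcal M^n$ be continuous local martingales started at zero, in the filtration of a multidimensional Brownian motion $\beta$. Suppose that, for every $x$, $\langle\mathcal M^n,\beta\rangle_x\to0$ and $\langle\mathcal M^n\rangle_x\to\int^xv$ in probability. Then $\mathcal M^n$ converges stably to a process that, given $\beta$, is a centered Gaussian martingale with variance $\int^xv$.*
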